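# Missing Gradient Entries Can Accelerate Incremental LMS Almost Surely When One Direction Is Weakly Excited

Claude

*Autonomous unpublished manuscript*

**Abstract:** The coordinate-descent incremental least-mean-square (CD-ILMS) algorithm applies only a random subset of the entries of each update vector. Small step-size theory predicts that it is slower than the full-update (ILMS) algorithm. We show that a single run can be faster by a power of the condition number. We consider independent Gaussian regressors with variance $\epsilon^2=1/\kappa$ on a common $D$-dimensional subspace that contains no coordinate axis. For every $\alpha\in(0,2)$ there is a step-size, independent of $\epsilon$, at which the almost sure growth exponent of the noise-free error is $(c(D-\alpha)+o(1))\epsilon^\alpha$ as $\epsilon\to0$, with $c>0$. For $D=1$, the convergence rate therefore reaches $\kappa^{-1/2-\eta}$ for any $\eta>0$, without momentum. No step-size guarantees more than $O(\kappa^{-1/2})$ over a whole range of condition numbers. The same results hold for the normalized algorithm with at least $2D+2$ coefficients, whose full-update version has rate $O(\kappa^{-1}\log\kappa)$ at every step-size. The gain concerns sample paths and does not hold in the mean-square sense.

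**Keywords:** adaptive estimation; almost sure convergence; coordinate-descent; incremental algorithm; Lyapunov exponent

## 1. Introduction

In incremental adaptation, an estimate travels along a Hamiltonian cycle and each node corrects it with local data [1]. Khalili et al. [2] introduced the CD-ILMS algorithm, in which each entry of the correction is missing with probability $\pi$. Their abstract describes CD-ILMS as the faster algorithm, while their small step-size analysis finds it slower by the factor $1/(1-\pi)$. This suggests a question: can missing entries make the algorithm faster than a full update with the best step-size, and by how much?

Several lines of work bear on this question. In [3], random partial updates are studied for a single filter. In [4], the slowdown $1/(1-\pi)$ is established for diffusion networks with small step-sizes. In [5], it is shown that individual LMS runs can converge faster than mean-square theory predicts, and even when that theory predicts divergence. In [6], heavy tails in stochastic optimization are traced to the multiplicative mechanism of Kesten [7]. In [8], gradient descent on separable functions is accelerated almost surely by random step-sizes. These are drawn from a law that depends on the condition number $\kappa$, and they range up to order $\kappa$. We know of no earlier result in which discarding gradient entries at random, with a fixed step-size, improves the dependence of the rate on $\kappa$.

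The closest mathematical work concerns the Derrida–Hilhorst singularity [9], a fractional power law for the Lyapunov exponent of certain positive $2\times2$ random matrices. It is proved for tail indices below one in [10], and expansions for larger indices are given in [11]. There the exponent is positive, and the unperturbed matrices have one neutral direction. Our matrices have signed entries and any number of neutral directions, and the sign of the exponent is the main issue.

For the Gaussian model of Assumption 1, with a step-size common to all nodes, the contributions are as follows:

1. We find the leading behavior of the almost sure exponent for all step-sizes whose tail index $\alpha$ lies in $(0,2)$, and show that every such index occurs. The sign of the leading term is that of $D-\alpha$ (Proposition 1 and Theorem 1).
2. With one weak direction, we obtain the rate $\kappa^{-1/2-\eta}$ for every $\eta>0$ (Corollary 1).
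3. We bound the full-update rate by $O(\kappa^{-1}\log\kappa)$. The bound covers all step-sizes in the normalized form and the classical step-size range in the plain form (Proposition 2).
4. We show that the power $1/2$ cannot be improved in the worst case over a range of condition numbers (Proposition 3).

Section 2 describes the algorithm, and Section 3 derives its exponent. Section 4 contains the comparisons, Section 5 gives an example, and Section 6 concludes.

**Notation:** Vectors are columns, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm. For a random scalar, vector or matrix, $\|X\|_q=(\mathsf E\|X\|^q)^{1/q}$. We write $P_S$ for the orthogonal projection onto $S$ and $\log^\pm t=\max(\pm\log t,0)$. The letters $c,C$ denote positive constants independent of $\epsilon$. They may depend on the step-size in Section 3, but not in Propositions 2 and 3.

## 2. Algorithm Description

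A ring of $K$ nodes estimates $w^o\in\mathbb R^L$. We number the updates consecutively, so that update $j$ is performed by node $k(j)\equiv j \pmod K$. This node observes a regressor $u_j$ and a measurement $d_j$, and computes

$$\psi_j=\psi_{j-1}+\mu\,\Pi_j\frac{u_j}{N(u_j)}\,(d_j-u_j^{\mathsf T}\psi_{j-1}).\tag{1}$$

The mask $\Pi_j$ is diagonal. Its diagonal entries are independent, equal to $0$ with probability $\pi_{k(j)}$ and to $1$ otherwise. CD-ILMS means $0<\pi_k<1$ for all $k$, and ILMS means $\pi_k=0$ for all $k$.

The *plain form* $N(u)=1$ is the algorithm of [2]. The *normalized form* $N(u)=|u|^2$ is the same algorithm applied to the data $(d_j/|u_j|,\,u_j/|u_j|)$.

If $d_j=u_j^{\mathsf T}w^o$, the error $x_j=w^o-\psi_j$ satisfies

$$x_j=M_jx_{j-1},\qquad M_j=I-\mu\Pi_ju_ju_j^{\mathsf T}/N(u_j).$$

With measurement noise, the same recursion governs the difference between two runs that share data and masks. Put $G_{j,i}=M_j\cdots M_{i+1}$ and $G_j=G_{j,0}$. We study the almost sure limit

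$$\gamma=\lim_{j\to\infty}\tfrac1j\log\|G_j\|=\lim_{j\to\infty}\tfrac1j\mathsf E\log\|G_j\|,$$

and call $-\gamma$ the *convergence rate*.

## 3. Performance Analysis

### 3.1. Data Model and Assumptions

**Assumption 1.** *There is an orthogonal decomposition $\mathbb R^L=S\oplus F$ with $D=\dim S\ge1$ such that:*

1. *$u_j=h_j+\epsilon g_j$, where $h_j\sim\mathcal N(0,R_{k(j)})$, each $R_k$ has range $F$, and $g_j\sim\mathcal N(0,P_S)$;*
2. *all $h_j$, $g_j$ and $\Pi_j$ are independent;*
3. *$S$ contains no coordinate axis;*
4. *in the normalized form, $L\ge2D+2$.*

Thus $S$ is the weakly excited subspace. As $\epsilon\to0$, the covariances $R_{u,k}=R_k+\epsilon^2P_S$ have condition numbers of order $\kappa:=\epsilon^{-2}$. For example, $S$ may be spanned by $(1,\dots,1)^{\mathsf T}$, which models regressors whose common offset is nearly suppressed.

A superscript $0$ denotes the value at $\epsilon=0$. We have

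$$M_j=M_j^0+\epsilon M_j^1+\mathcal E_j,\qquad M^1_j=-\mu\Pi_j\frac{h_jg_j^{\mathsf T}+g_jh_j^{\mathsf T}}{N(h_j)},\tag{2}$$

with $\|M_j^1\|_2\le C$ and $\|\mathcal E_j\|_2\le C\epsilon^{5/4}$. This is immediate in the plain form. In the normalized form, $\|\mathcal E_j\|\le C\min(t,t^2)\le Ct^{5/4}$ with $t=\epsilon|g_j|/|h_j|$, and $\mathsf E|h_j|^{-5/2}<\infty$ because $\dim F\ge3$.

A polynomial $P$ of degree at most two in a standard Gaussian vector satisfies $\Pr(|P|\le t\|P\|_2)\le C\sqrt t$ [14]. Hence

$$\mathsf E|P|^{-1/4}\le C\|P\|_2^{-1/4}.\tag{3}$$

We apply this to the denominator in

$$M_j^{-1}=I+\mu\Pi_ju_ju_j^{\mathsf T}/\big(N(u_j)-\mu u_j^{\mathsf T}\Pi_ju_j\big).$$

For each mask, the denominator has a nonzero coefficient that does not depend on $\epsilon$. In the plain form it is the constant term. In the normalized form with $\mu\neq1$, the form $h^{\mathsf T}(I-\mu\Pi)h$ is nonzero on $F$, since $\dim F>L/2$ forces $F$ to meet the kernel or the range of $\Pi$. In these cases, Cauchy–Schwarz gives

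$$\sup_{0\le\epsilon\le1}\mathsf E\|M_j^{-1}\|^{1/8}<\infty.\tag{4}$$

### 3.2. Mean and Mean-Square Behavior

Let $p_j=1-\pi_{k(j)}$. By the rotational symmetry of $g_j$, the symmetric matrix $\mathsf EM_j$ preserves $S$ and $F$, and

$$\mathsf EM_j|_S=(1-\mu p_j\lambda_j)I,\qquad 0\le\lambda_j\le C\epsilon^2.\tag{5}$$

For fixed $\mu$ and $x_0\in S$, it follows that $\mathsf E|x_j|\ge(1-C\epsilon^2)^j|x_0|$ when $\epsilon$ is small. No moment of order at least one can therefore decay at a rate better than $O(1/\kappa)$.

Averaging over the mask gives the energy relation

$$\mathsf E|M_jx|^2=|x|^2-p_j\mu\,\mathsf E\left[\Big(2-\frac{\mu|u_j|^2}{N(u_j)}\Big)\frac{(u_j^{\mathsf T}x)^2}{N(u_j)}\right].\tag{6}$$

Hence $\mathsf E|M_jx|^2\le|x|^2$ for $\mu\le\bar\mu$, strictly so if $\mu<\bar\mu$ and $u_j^{\mathsf T}x\not\equiv0$. Here $\bar\mu=2$ in the normalized form. In the plain form, the Gaussian fourth-moment formula gives $\bar\mu=2/\max_k(\operatorname{tr}R_{u,k}+2\|R_{u,k}\|)$.

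### 3.3. Almost Sure Convergence Rate

The rest of Section 3 concerns CD-ILMS. The matrix $M_j^0$ fixes $S$ pointwise. Define

$$A_j=P_FM_j^0|_F,\qquad \Lambda(q)=\lim_{j\to\infty}\tfrac1j\log\mathsf E\|A_j\cdots A_1\|^q.$$

We say that $\mu$ has *tail index* $\alpha>0$ if $\Lambda(\alpha)=0$. This notion does not involve $\epsilon$.

We use the following result of Guivarc'h and Le Page [12, Theorems A and C].

**Tail theorem.** *Let $\omega\mapsto A\omega+B$ be a random affine map of a Euclidean space $V$. Suppose that $\|A\|$ and $|B|$ have all moments, and that $\|A^{-1}\|$ has a finite moment of some positive order. Suppose that the semigroup generated by the support of $A$ preserves no finite union of nonzero proper subspaces and contains a matrix with a simple dominant eigenvalue. If $\dim V=1$, suppose also that it lies in no group $\{\pm a^i:i\in\mathbb Z\}$.*

*Then $q\mapsto\lim_j(\mathsf E\|A^{(1)}\cdots A^{(j)}\|^q)^{1/j}$, formed with independent copies of $A$, is strictly convex for $q>0$.*

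*Suppose further that this function equals one at some $\alpha\in(0,2)$, that the Lyapunov exponent of $A$ is negative, and that the maps in the support have no common fixed point. Then there is a nonzero Radon measure $\Theta$ on $V\setminus\{0\}$ such that the stationary solution $\omega$ satisfies*

$$\epsilon^{-\alpha}\,\mathsf EH(\epsilon\omega)\to\int H\,d\Theta<\infty\qquad(\epsilon\to0)\tag{7}$$

*for every continuous $H$ with $|H(w)|\le C\min(1,|w|^2)$.*

**Proposition 1** (Tail Index). *For every $\alpha\in(0,2)$, some step-size has tail index $\alpha$. Any such step-size satisfies $\Lambda<0$ on $(0,\alpha)$, and exceeds $2$ in the normalized form.*

**Proof.** Put

$$a_i=\mathsf E\|A_{iK}\cdots A_1\|^\alpha,\qquad b_i=\min_{f\in F,\,|f|=1}\mathsf E|A_{iK}\cdots A_1f|^\alpha.$$

These are continuous in $\mu$, and are submultiplicative and supermultiplicative in $i$, respectively. With positive probability, the first mask of a cycle is $I$ and the others are zero. The product over the cycle is then $T_h=I-\mu hh^{\mathsf T}/N(h)$.

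For unit $w,f\in F$, the variable $w^{\mathsf T}T_hf$ is not identically zero. By compactness, $\mathsf E|w^{\mathsf T}A_K\cdots A_1f|^\alpha\ge c$. Taking for $w$ a top right singular vector of the next $i$ cycles gives $ca_i\le b_{i+1}\le a_{i+1}$. Thus

$$e^{K\Lambda(\alpha)}=\inf_ia_i^{1/i}=\sup_ib_i^{1/i},$$

so $\Lambda(\alpha)$ is continuous in $\mu$. It is negative for small $\mu$ by (6) at $\epsilon=0$. It is positive for large $\mu$, since the same event gives $b_1\to\infty$. This proves existence.

In the normalized form, (6) gives $\Lambda(2)<0$ for $\mu<2$. This also holds at $\mu=2$, where $\mathsf E|A_jf|^2=|f|^2-\mathsf E|P_SM_j^0f|^2$ for $f\in F$. Indeed, Assumption 1(3) provides a mask with a single nonzero entry and $P_S\Pi P_F\ne0$, so the last term is positive for $f\ne0$. An index below two therefore requires $\mu>2$.

In either form, every direction in $F$ now contains an $h$ with $\mu|h|^2/N(h)>2$. For such $h$, the matrix $T_h$ has a simple dominant eigenvalue, and its rescaled powers converge to the projection onto $h$. A nonzero invariant finite union of subspaces must then contain almost every direction, and so equals $F$. If $\dim F=1$, then $T_h$ takes a continuum of values. Together with (4), this verifies the first hypotheses of the tail theorem for every cycle product and its transpose. Strict convexity and $\Lambda(0)=\Lambda(\alpha)=0$ finish the proof. □

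**Theorem 1** (Almost Sure Exponent). *Let Assumption 1 hold, let $0<\pi_k<1$ for all $k$, and fix a step-size with tail index $\alpha\in(0,2)$. There is a constant $c>0$ such that*

$$\gamma=\big(c\,(D-\alpha)+o(1)\big)\,\epsilon^\alpha\qquad(\epsilon\to0).$$

*For each $\epsilon>0$ and each $x_0\neq0$, we have $j^{-1}\log|x_j|\to\gamma$ almost surely.*

For the proof, take $\epsilon$ small and fix

$$\delta=\alpha/20,\qquad n=K\lceil\epsilon^{-\delta}\rceil,\qquad\beta=\alpha-\delta/10.$$

### 3.4. Error Evolution over a Block

Since $\Lambda(\beta)<0$, there is $\rho<1$ with $\|P_FG^0_{j,i}\|_\beta\le C\rho^{j-i}$. Also,

$$G^0_{j+1,i}-G^0_{j,i}=(M^0_{j+1}-I)P_FG^0_{j,i}.$$

Hence $W_i=\lim_jG^0_{j,i}$ exists almost surely and is a projection onto $S$, generally oblique. Moreover,

$$\|G_{j,i}^0\|_\beta\le C,\qquad\|G^0_{j,i}-W_i\|_\beta\le C\rho^{j-i}.$$

Let $\zeta_j$ be standard normal variables, independent of each other and of everything else. Define the $S$-valued variables

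$$Y_j=-\mu W_j\Pi_jh_j/N(h_j),\qquad Z=\sum_{j=1}^nY_j\zeta_j.$$

**Lemma 1.** *For $0\le j-i\le n$,*

$$\|G_{j,i}\|_\beta\le C,\quad \|G_{j,i}-G_{j,i}^0\|_\beta\le C(j-i)^{2/\alpha}\epsilon,\quad\|P_FG_{j,i}\|_\beta\le C(\rho^{j-i}+\epsilon).\tag{8}$$

*If $x=s+f$ is a unit vector with $s\in S$ and $f\in F$, then*

$$G_nx=y+\Delta,\qquad y=s+\epsilon\sum_{j\le n}Y_j\,g_j^{\mathsf T}s,\qquad\|\Delta\|_\beta\le C(|f|+\epsilon).\tag{9}$$

*The vector $y$ has the law of $s+\epsilon|s|Z$, and $\mathsf E|y-s|^\beta\le Cn\epsilon^\beta$. If $\beta>1$, then $|P_S\mathsf E\Delta|\le Cn\epsilon^2$.*

**Proof.** We use the identity

$$G_{j,i}=G^0_{j,i}+\sum_{l=i+1}^jG^0_{j,l}(M_l-M_l^0)G_{l-1,i}.$$

The three factors in each summand are independent. The $\beta$-norm of a sum of $l$ terms is at most $l^{2/\alpha}$ times the largest $\beta$-norm, and $n^{2/\alpha}\le C\epsilon^{-1/10}$. Induction on $j$ and (2) give the first two bounds in (8). Multiplying the identity by $P_F$ makes the sum geometric and gives the third.

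Now apply the identity to $s$, and make three replacements:

- Replacing $G_{l-1}s$ by $s$ costs $Cn^{4/\alpha}\epsilon^2$ in $\beta$-norm.
- Replacing $M_l-M_l^0$ by $\epsilon M_l^1$ costs $Cn^{2/\alpha}\epsilon^{5/4}$.
- Replacing $G^0_{n,l}$ by $W_l$ costs $C\epsilon$, by geometric summation.

Since $W_lM_l^1s=Y_lg_l^{\mathsf T}s$ and $\|G_nf\|_\beta\le C|f|$, this proves (9).

The $Y_j$ are independent of all the $g_l$. This gives the law of $y$, and also

$$\mathsf E|Z|^\beta\le\mathsf E\Big(\sum|Y_j|^2\Big)^{\beta/2}\le\sum\mathsf E|Y_j|^\beta\le Cn.$$

If $\beta>1$, then $\mathsf Ey=s$, and the last claim follows from (5). □

**Remark 1.** With full updates, $W_j=P_S$ and $Y_j=0$. The first-order term in (9) is produced entirely by the missing entries.

### 3.5. Stable Limit of the Block Increment

For $\xi\in S$, put $\Psi_\epsilon(\xi)=(1-\mathsf Ee^{i\epsilon\xi^{\mathsf T}Z})/(n\epsilon^\alpha)$. The next proof uses the truncation method for dependent heavy-tailed sums; see [13].

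**Lemma 2.** *We have $0\le\Psi_\epsilon(\xi)\le C|\xi|^\alpha$. As $\epsilon\to0$, $\Psi_\epsilon$ converges pointwise to an even function $\Psi$, homogeneous of degree $\alpha$ and positive away from zero. For unit $\sigma\in S$ and $0<r\le1/2$,*

$$\mathsf E\min(1,|\epsilon Z|^2)\le Cn\epsilon^\alpha,\qquad\Pr(|\sigma+\epsilon Z|\le r)\le Crn\epsilon^\alpha.\tag{10}$$

**Proof.** *Tails.* Fix $\xi\ne0$ and put $w_j=W_j^{\mathsf T}\xi$. Then $w_j\in\xi+F$ and $w_{j-1}=(M_j^0)^{\mathsf T}w_j$. Taken over whole cycles, this is a stationary affine recursion whose linear part is a transposed cycle product of the $A_j$. Its Lyapunov exponent is negative because $\Lambda(\beta)<0$.

A common fixed point $w$ would satisfy $h^{\mathsf T}\Pi w=0$ for all $h\in F$ and all masks. Then $\Pi w\in S$ for all masks, so $w=0$ by Assumption 1(3). This contradicts $P_Sw=\xi$.

Hence (7) holds for $P_Fw_j$, and also for $w_j$, since a constant shift does not change the limit. In particular, $\Pr(|w_j|>t)\le Ct^{-\alpha}$.

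The variable $\eta_j=|h_j|/N(h_j)$ is square integrable and independent of $W_j$. Letting $\xi$ run through a basis of $S$, we obtain

$$\mathsf E\min(1,|tY_j|^2)\le Ct^\alpha\qquad(t>0).\tag{11}$$

Given the $Y_j$, the vector $Z$ is Gaussian, so (11) yields the first bound in (10). A centered normal density of variance $v^2$ is at most $C\min(1,v^2)$ on $[-3/2,-1/2]$. Applying this to $\epsilon\sigma^{\mathsf T}Z$ yields the second bound.

*Dependence.* Put $q_j=1-\exp(-\epsilon^2(\xi^{\mathsf T}Y_j)^2/2)$. Then

$$n\epsilon^\alpha\Psi_\epsilon(\xi)=\mathsf E\Big[1-\prod_{j\le n}(1-q_j)\Big]=\sum_{j\le n}\mathsf E\Big[q_j\prod_{j<l\le n}(1-q_l)\Big],\tag{12}$$

and (11) gives the bound on $\Psi_\epsilon$.

For $l>j$, we have $w_j=(G^0_{l,j})^{\mathsf T}\xi+(P_FG^0_{l,j})^{\mathsf T}w_l$. Therefore

$$q_j\le C\eta_j^{\alpha/2}\Big(\epsilon^{\alpha/2}\|G^0_{l,j}\|^{\alpha/2}+\|P_FG^0_{l,j}\|^{\alpha/2}|\epsilon w_l|^{\alpha/2}\Big),$$

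$$q_l\le C(1+\eta_l^2)\min(1,|\epsilon w_l|^2).$$

Here $w_l$ is independent of the data up to time $l$. The variable $\eta_l$ is coupled only to the last factor of $G_{l,j}^0$, and $\mathsf E[(1+\eta_l^2)\|M_l^0\|^{\alpha/2}]\le C$. The tail bound on $w_l$ gives

$$\mathsf E\big[(1+|\epsilon w_l|^{\alpha/2})\min(1,|\epsilon w_l|^2)\big]\le C\epsilon^\alpha.$$

With $\rho_1=\rho^{\alpha/2}$, we conclude that

$$\mathsf E[q_jq_l]\le C\epsilon^\alpha\big(\epsilon^{\alpha/2}+\rho_1^{\,l-j}\big).\tag{13}$$

*Convergence.* Fix $m$ and replace each product on the right of (12) by the product over $j<l\le j+m$. By (13), this changes $\Psi_\epsilon(\xi)$ by at most $C(\rho_1^m+n\epsilon^{\alpha/2}+m/n)$.

Each truncated term equals $\mathsf EH_{j,m}(\epsilon w_{j+m})$, where $H_{j,m}$ is continuous, periodic in $j$, and bounded by $C_m\min(1,|w|^2)$. By (7), the term divided by $\epsilon^\alpha$ converges. Since $n\epsilon^{\alpha/2}\to0$, letting $\epsilon\to0$ and then $m\to\infty$ proves that $\Psi$ exists. Homogeneity follows because $q_j$ depends only on $\epsilon\xi$.

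*Positivity.* The function $H_{K,0}$ is positive on $F\setminus\{0\}$, so $\epsilon^{-\alpha}\mathsf Eq_K\to c_0>0$. In the middle expression of (12), keep only the indices divisible by $mK$, and use $1-\prod(1-q_j)\ge\sum q_j-\sum_{j<l}q_jq_l$. By (13),

$$\Psi(\xi)\ge(c_0-C\rho_1^m)/(mK),$$

which is positive for large $m$. □

Each $e^{-t\Psi_\epsilon}$ is a compound Poisson characteristic function. By Lévy's continuity theorem, $e^{-t\Psi}$ is the characteristic function at time $t$ of a symmetric $\alpha$-stable process $X_t$ in $S$. In particular, $\Psi$ is continuous and $\Psi(\xi)\ge c|\xi|^\alpha$.

### 3.6. Steady-State Direction of the Error

The following lemma controls near cancellations of the error. It holds for any block length and will also be used for ILMS.

**Lemma 3.** *Let $n\ge1$, $B\ge1$, $0<b\le1/2$ and $c>0$. Suppose that, for every $i$ and every unit $x$,*

$$\mathsf E|M_{i+1}x|^{-1/8}\le B,\qquad\Pr\Big(\min_{i\le j\le i+n}|G_{j,i}x|\ge b\Big)\ge c.$$

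*Then $\|\log^-|G_{i+n,i}x|\|_q\le C\log(nB/b)$ for $q\ge1$ and unit $x$, where $C$ depends only on $q$ and $c$.*

**Proof.** Take $i=0$ and $x_j=G_jx$. Put $T_0=0$, and let $T_{l+1}$ be the first $j>T_l$ with $|x_j|<b|x_{T_l}|$. By the strong Markov property, the number $J$ of indices $l\ge1$ with $T_l\le n$ satisfies $\Pr(J\ge l)\le(1-c)^l$.

The largest one-step loss $\ell=\max_{j\le n}\log^+(|x_{j-1}|/|x_j|)$ satisfies $\Pr(\ell>t)\le nBe^{-t/8}$. Now $\log^-|x_n|\le(J+1)(\ell+\log(1/b))$, and Cauchy–Schwarz applies. □

Let $\nu$ be a stationary law of the chain $x\mapsto G_Kx/|G_Kx|$ on the unit sphere. One exists by compactness.

For $\epsilon>0$, the support of $G_K$ contains $I-\mu uu^{\mathsf T}/N(u)$ for almost every $u\in\mathbb R^L$, so it preserves no nonzero proper subspace. For independent, identically distributed invertible matrices with this property, and with $\log\|G_K^{\pm1}\|$ integrable, the Furstenberg–Kifer theorem [15] gives two conclusions. Every nonzero vector has almost sure exponent $\gamma$, and every stationary law satisfies

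$$\int\mathsf E\log|G_nx|\,\nu(dx)=n\gamma.\tag{14}$$

**Lemma 4.** *For each $q\ge1$,*

$$\sup_{|x|=1}\big\|\log|G_nx|\big\|_q\le C_q\log(1/\epsilon),\qquad\int|P_Fx|^\beta\,\nu(dx)\le C\epsilon^\beta\log^2(1/\epsilon).$$

**Proof.** Consider the subspace $V=\{x:W_ix=0\text{ a.s.}\}$, which meets $S$ only at zero. We have $W_i=W_{i+K}G^0_{i+K,i}$, with independent factors, and $W_{i+K}$ has the law of $W_i$. Thus $V$ is invariant under all the matrices $I-\mu\Pi hh^{\mathsf T}/N(h)$.

If $V$ contained a nonzero vector, it would contain $\Pi h$ for every mask and almost every $h\in F$. By Assumption 1(3), it would then contain every coordinate axis, which is impossible. Hence $V=\{0\}$.

For each unit $x$, therefore, $\inf_{j\ge i}|G^0_{j,i}x|$ is positive with positive probability. This infimum is almost surely continuous in $x$. By compactness, it exceeds $2b$ with probability at least $2c$, for some fixed $b\le1/4$ and $c\in(0,1/2)$. By (8),

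$$\Pr\Big(\max_{i\le j\le i+n}\|G_{j,i}-G^0_{j,i}\|>b\Big)\le Cn^3\epsilon^\beta\to0.$$

With (4), this verifies the hypotheses of Lemma 3. That lemma and (8) give the first claim.

Next, choose a multiple $m$ of $K$, of order $\log(1/\epsilon)$, with $\rho^m\le\epsilon$. Since $G_mx-x=(G_m-G_m^0)x+(G_m^0-I)P_Fx$, we have

$$\Pr(|G_mx|<b)\le\min\big(1-c,\;C_1|P_Fx|^\beta+Cm^2\epsilon^\beta\big).$$

Put $\mathcal V(x)=\min(1,C_1|P_Fx|^\beta/(1-c))$. By the last bound in (8),

$$\mathsf E\mathcal V\Big(\frac{G_mx}{|G_mx|}\Big)\le\Pr(|G_mx|<b)+C\,\mathsf E|P_FG_mx|^\beta\le(1-c)\mathcal V(x)+Cm^2\epsilon^\beta.$$

Integrating against $\nu$ and using $|P_Fx|^\beta\le C\mathcal V(x)$ proves the second claim. □

### 3.7. Proof of Theorem 1

*Step 1: a stationarity identity.* For a Schwartz function $\varphi$ on $S$, define

$$\Phi(y)=\int_0^\infty\big[\varphi(ty)-\varphi(0)\mathbf 1_{t\le1}\big]\frac{dt}t\qquad(y\in S\setminus\{0\}).$$

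This function is smooth and satisfies $\Phi(ty)=\Phi(y)-\varphi(0)\log t$. Extend it smoothly to $\mathbb R^L\setminus\{0\}$ with the same scaling, in such a way that $\Phi(s+f)=\Phi(s)$ on the cone $\mathcal G=\{|f|\le|s|\}$. Stationarity and (14) give

$$-\varphi(0)\,n\gamma=\int\mathsf E[\Phi(G_nx)-\Phi(x)]\,\nu(dx).$$

We claim that, with $\sigma=s/|s|$,

$$-\varphi(0)\,n\gamma=\int_{\mathcal G}\mathsf E[\Phi(\sigma+\epsilon Z)-\Phi(\sigma)]\,\nu(dx)+o(n\epsilon^\alpha).\tag{15}$$

Let $x\sim\nu$ be independent of the data, and put $e=n^{1/8}\epsilon^\alpha$ and $r=n^{-1/8}$. Lemmas 1 and 4 give

$$\Pr(x\notin\mathcal G)\le Ce,\qquad\mathsf E|\Delta|^\beta\le Ce,\qquad\mathsf E|y-s|^\beta\le Cne.$$

By Lemma 4, the contribution of $x\notin\mathcal G$ is at most $Ce\log(1/\epsilon)$. On $\mathcal G$, the difference $\Phi(y)-\Phi(x)$ has the law of $\Phi(\sigma+\epsilon Z)-\Phi(\sigma)$. It remains to compare $\Phi(y+\Delta)$ with $\Phi(y)$ on $\mathcal G$.

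Take a smooth function $\chi$ equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$, and set

$$\Phi_r(z)=\chi(|z|/r)\Phi(z/r)-\varphi(0)\log r.$$

Then $|\Phi-\Phi_r|(z)\le C(1+\log^-|z|)\mathbf 1_{|z|<r}$. By (10), replacing $\Phi$ by $\Phi_r$ at $y$ costs at most $Cr\log(1/r)\,n\epsilon^\alpha$. Also,

$$\Pr(|y+\Delta|<r,\ x\in\mathcal G)\le Crn\epsilon^\alpha+Cr^{-2}e\le Cn^{7/8}\epsilon^\alpha.$$

By Hölder's inequality and Lemma 4 with $q=200$, the same replacement at $y+\Delta$ costs at most $Cn^{7/8+1/10}\epsilon^\alpha\log(1/\epsilon)$.

If $\beta\le1$, then $\Phi_r$ is $\beta$-Hölder with constant $Cr^{-2}$, so $\mathsf E|\Phi_r(y+\Delta)-\Phi_r(y)|\le Cr^{-2}e$.

If $\beta>1$, its gradient is $(\beta-1)$-Hölder with constant $Cr^{-2}$, so

$$\big|\Phi_r(y+\Delta)-\Phi_r(y)-\nabla\Phi(s)^{\mathsf T}\Delta\big|\le Cr^{-2}|\Delta|\,(|y-s|+|\Delta|)^{\beta-1}.$$

The right side has expectation at most $Cr^{-2}n^{1/2}e=Cn^{7/8}\epsilon^\alpha$. On $\mathcal G$, the vector $\nabla\Phi(s)$ is bounded and lies in $S$, so the linear term has mean $O(n\epsilon^2)$ by Lemma 1. All these errors are $o(n\epsilon^\alpha)$, which proves (15).

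*Step 2: passage to the limit.* Write $\varphi(y)=\int\hat\varphi(\xi)e^{i\xi^{\mathsf T}y}d\xi$. The generator of $X_t$ is

$$\mathcal L\varphi(y)=-\int\Psi(\xi)\hat\varphi(\xi)e^{i\xi^{\mathsf T}y}d\xi.$$

The integrand in (15), divided by $n\epsilon^\alpha$, equals $\int_0^\infty I_\epsilon(t,\sigma)\,dt/t$, where

$$I_\epsilon(t,\sigma)=\frac{\mathsf E[\varphi(t\sigma+t\epsilon Z)-\varphi(t\sigma)]}{n\epsilon^\alpha}=-\int\Psi_\epsilon(t\xi)\hat\varphi(\xi)e^{it\xi^{\mathsf T}\sigma}d\xi.$$

By Lemma 2, $|I_\epsilon|\le Ct^\alpha$, and $I_\epsilon\to t^\alpha\mathcal L\varphi(t\sigma)$ uniformly in $\sigma$.

For $t\ge1$, we also have $|I_\epsilon|\le C/t$. On the event $|\epsilon Z|\le1/2$, this follows from the symmetry of $Z$, a second-order Taylor expansion, and the first bound in (10). On the complement, it follows from $|\varphi(z)|\le C(1+|z|)^{-2}$ and both bounds in (10).

Dominated convergence now applies, and choosing $\varphi(0)\ne0$ shows that $\gamma/\epsilon^\alpha$ is bounded. Any sequence $\epsilon\to0$ has a subsequence along which $\gamma/\epsilon^\alpha\to\gamma_*$ and the law of $\sigma$ on $\mathcal G$ converges to a probability measure $\nu_*$. Let $\Xi$ be the image of $t^{\alpha-1}dt\,\nu_*(d\sigma)$ under $(t,\sigma)\mapsto t\sigma$. Then

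$$\int\mathcal L\varphi\,d\Xi=-\gamma_*\varphi(0)\qquad\text{for every Schwartz function }\varphi.\tag{16}$$

*Step 3: identification of $\gamma_*$.* Put $a=\max(\alpha-1,0)<\alpha$. Since $|t\sigma+z|\ge|t-|z||$, every rapidly decreasing function $\phi$ satisfies

$$\int|\phi(y+z)|\,\Xi(dy)\le C(1+|z|)^a.\tag{17}$$

The same bound holds for $\mathcal L\varphi$. Indeed,

$$\mathcal L\varphi(y)=\tfrac12\int[\varphi(y+z')+\varphi(y-z')-2\varphi(y)]\,\mathcal J(dz'),$$

and the Lévy measure $\mathcal J$ integrates $\min(|z'|^2,|z'|^a)$.

Now let $\varphi$ be the standard Gaussian density on $S$, and put $U(T)=\int\mathsf E\varphi(y+X_T)\,\Xi(dy)$. Apply Dynkin's formula, and then (16) to the translates of $\varphi$. Fubini's theorem is justified by (17) and $\mathsf E|X_t|^a<\infty$. We obtain

$$U(T)=U(0)-\gamma_*\int_0^T\mathsf E\varphi(X_t)\,dt.\tag{18}$$

The number $U(0)$ is positive and does not depend on $\nu_*$, because $\varphi$ is radial.

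Let $\mathfrak p$ be the density of $X_1$. Let $\mathfrak p_T$ be that of $X_1+T^{-1/\alpha}\zeta$, where $\zeta$ is an independent standard Gaussian vector in $S$. By scaling,

$$U(T)=T^{1-D/\alpha}\int\mathfrak p_T\,d\Xi,\qquad\mathsf E\varphi(X_t)=t^{-D/\alpha}\mathfrak p_t(0).$$

Fourier inversion gives $\mathfrak p_t(0)\to\mathfrak p(0)>0$.

Split $X_1$ into its jumps of size at most one and the remaining jumps. The first part has a Schwartz density, since its characteristic function and all its derivatives decay rapidly. The second part has a finite moment of order $a$. By (17) and dominated convergence,

$$\int\mathfrak p_T\,d\Xi\to\int\mathfrak p\,d\Xi\in(0,\infty).$$

Letting $T\to\infty$ in (18) leaves three cases.

- If $D>\alpha$, then $U(T)\to0$ and the time integral converges. Hence $\gamma_*=U(0)/\int_0^\infty\mathsf E\varphi(X_t)\,dt>0$.
- If $D=\alpha=1$, then $U(T)$ stays bounded and the time integral diverges. Hence $\gamma_*=0$.
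- If $D=1<\alpha$, we divide by $T^{1-1/\alpha}$. Since $\mathfrak p$ is even,

$$\gamma_*=-\frac{\alpha-1}{\alpha\,\mathfrak p(0)}\int_0^\infty t^{\alpha-1}\mathfrak p(t)\,dt<0.$$

In each case, $\gamma_*$ does not depend on the subsequence and has the sign of $D-\alpha$. The statement about individual initial errors was noted before (14). □

**Remark 2.** The first-order increment in (9) has mean zero when $\alpha>1$. The gain comes from rare bursts that nearly cancel the weak component of the error. Such cancellations dominate when $D=1<\alpha$, which is exactly when the limiting stable process hits points. For $D\ge2$, every step-size with index in $(0,2)$ gives almost sure divergence once $\epsilon$ is small.

## 4. Further Insight into the Acceleration

### 4.1. Comparison with the Full-Update Algorithm

**Proposition 2** (Full-Update Rate). *Let Assumption 1 hold and let $\pi_k=0$ for all $k$. For all sufficiently small $\epsilon$,*

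$$\gamma\ge-C\epsilon^2\log(1/\epsilon).$$

*The bound is uniform over all $\mu>0$ in the normalized form, and over $0<\mu\le\bar\mu$ in the plain form.*

**Proof.** In the normalized form with $\mu\ge2$, we have $|M_jx|\ge|x|$ for all $x$, so $\gamma\ge0$. Assume from now on that $\mu\le\bar\mu$. Put $\theta=\mu\epsilon^2$ and $n=\lfloor c_1/\theta\rfloor$, with $c_1$ a small constant.

For unit $w,x$, the expression $N(u_j)\,w^{\mathsf T}M_jx$ is a quadratic polynomial in $u_j$. The matrix of its quadratic part has two eigenvalues that differ by $\mu$. Since $R_{u,k}\succeq\epsilon^2I$, its standard deviation is at least $\theta/2$. By (3) and Cauchy–Schwarz,

$$\mathsf E|M_jx|^{-1/8}\le\mathsf E|w^{\mathsf T}M_jx|^{-1/8}\le C\theta^{-1/8}.\tag{19}$$

Fix $i$ and a unit $v\in S$, and put $z_j=G_{j,i+1}v$. Let $T$ be the first $j$ with $|z_j|<1/2$, capped at $i+n$. By (6), $|z_j|^2$ is a supermartingale. By (5), $\mathsf Ev^{\mathsf T}z_T\ge1-Cn\theta$. Hence

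$$\mathsf E|z_T-v|^2\le2Cn\theta\le1/8.$$

With probability at least $1/2$, therefore, $\|G_{j,i+1}\|\ge1/2$ for all $i<j\le i+n$.

Let $v_j$ be a top right singular vector of $G_{j,i+1}$. These vectors are independent of $M_{i+1}$, and

$$|G_{j,i}x|\ge\|G_{j,i+1}\|\,|v_j^{\mathsf T}M_{i+1}x|.$$

By (19), the probability that some $|v_j^{\mathsf T}M_{i+1}x|$ is below $2\theta^{10}$ is at most $Cn\theta^{9/8}\le1/4$. Lemma 3 thus applies with $b=\theta^{10}$, $c=1/4$ and $B=C\theta^{-1/8}$.

Summing over successive blocks gives $\gamma\ge-C\theta\log(1/\theta)$. The claim follows because $\theta\le C\epsilon^2$ and $t\log(1/t)$ is increasing near zero. □

**Corollary 1** (Acceleration). *Let Assumption 1 hold with $D=1$, and let $0<\pi_k<1$ for all $k$. For every $\eta>0$, there is a step-size independent of $\kappa$ at which CD-ILMS has rate at least $\kappa^{-1/2-\eta}$ for all large $\kappa$. In the normalized form, ILMS has rate at most $C\kappa^{-1}\log\kappa$ on the same data, whatever its step-size.*

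**Proof.** Choose $1<\alpha<\min(2,1+2\eta)$ in Proposition 1, and apply Theorem 1 and Proposition 2. □

**Remark 3.** A masked update costs no more than a full one, so the gain also holds per arithmetic operation and per transmission. It concerns only the decay of the initial error along a sample path. In the normalized form, the accelerating step-sizes exceed $2$, and (6) shows that the mean-square error then increases at every update.

### 4.2. Limit of the Acceleration

The next bound adapts the classical potential-theoretic argument for gradient methods; see [8].

**Proposition 3** (Square-Root Limit). *Let Assumption 1 hold. For all $\mu>0$, all $\pi_k\in[0,1)$ and all $0<\epsilon_1<\epsilon_2\le1$,*

$$\sup_{\epsilon_1\le\epsilon\le\epsilon_2}\gamma\ \ge\ -\log\frac{\epsilon_2+\epsilon_1}{\epsilon_2-\epsilon_1}-C\epsilon_1\epsilon_2 .$$

**Proof.** Fix a unit $v\in S$ and any $n\ge1$. The function

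$$Q(\epsilon)=v^{\mathsf T}G_nv\prod_{j\le n}\frac{N(u_j)}{N(h_j)}$$

is a polynomial in $\epsilon$ of degree at most $2n$, with $Q(0)=1$. Hence $Q(\epsilon)Q(-\epsilon)=\prod_{l=1}^{2n}(1-z_l\epsilon^2)$ for some complex numbers $z_l$.

Let $\langle\cdot\rangle$ denote averaging over $\epsilon$, with $\epsilon^{-2}$ following the arcsine law on $[\epsilon_2^{-2},\epsilon_1^{-2}]$. The standard formulas for this law are

$$\langle\log|\epsilon^{-2}-z|\rangle\ge\log\frac{\epsilon_1^{-2}-\epsilon_2^{-2}}4\quad(z\in\mathbb C),$$

$$\langle\log\epsilon^{-2}\rangle=2\log\frac{\epsilon_1^{-1}+\epsilon_2^{-1}}2,\qquad\langle\epsilon^2\rangle=\epsilon_1\epsilon_2.$$

Thus $\langle\log|1-z\epsilon^2|\rangle\ge-\tau$ for all $z$, where $\tau=\log\frac{\epsilon_2+\epsilon_1}{\epsilon_2-\epsilon_1}$.

Since $Q(-\epsilon)$ has the law of $Q(\epsilon)$, we get $\langle\mathsf E\log|Q|\rangle\ge-n\tau$. Also, $\mathsf E\log(N(u_j)/N(h_j))\le C\epsilon^2$. Hence

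$$\langle n^{-1}\mathsf E\log\|G_n\|\rangle\ge-\tau-C\epsilon_1\epsilon_2.$$

The averaged functions are bounded above uniformly in $n$ and $\epsilon$, so the reverse Fatou lemma completes the proof. □

For fixed $\kappa_0\ge1$, no choice of step-size and missing probabilities can therefore guarantee a rate better than $O(\kappa^{-1/2})$ for all condition numbers in $[\kappa_0,\kappa]$. This remains true if the choice depends on $\kappa$.

## 5. Illustrative Example

Consider the plain form with $L=2$, any $K$, $\pi_k=1/2$, and

$$R_k=\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

The two taps are strongly correlated, and $S$ is spanned by $(1,-1)^{\mathsf T}$. Here $A_j$ is the scalar $A=1-\mu B\zeta^2$, where $B$ is binomial with parameters $(2,1/2)$ and $\zeta$ is an independent standard normal variable. The tail index solves $\mathsf E|A|^\alpha=1$.

We have $\mathsf EA^2=1-2\mu+\tfrac92\mu^2$, which exceeds one exactly when $\mu>4/9$. For $t>0$,

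$$\mathsf E|1-t\zeta^2|=t-1+2(1-t)\operatorname{erf}\big(1/\sqrt{2t}\big)+\sqrt{8t/\pi}\;e^{-1/(2t)}.$$

Evaluating this formula shows that the positive root of $\mathsf E|A|=1$ is $\mu_1\approx0.756$.

Every step-size in $(4/9,\mu_1)$ thus has an index $\alpha\in(1,2)$, and by Theorem 1 its rate is of order $\kappa^{-\alpha/2}$. The index tends to one as $\mu\uparrow\mu_1$. Just above $\mu_1$, the index is below one and the algorithm diverges almost surely for large $\kappa$, although it still converges in the mean.

## 6. Conclusions

For Gaussian regressors satisfying Assumption 1, we have determined the leading behavior of the almost sure exponent of CD-ILMS at step-sizes with tail index in $(0,2)$. With one weak direction, missing entries raise the attainable rate to $\kappa^{-1/2-\eta}$ for every $\eta>0$, and the power $1/2$ is optimal in the worst case over a range of condition numbers. The normalized full-update algorithm cannot exceed order $\kappa^{-1}\log\kappa$. With two or more weak directions, step-sizes with these indices cause divergence for large $\kappa$. We have not treated temporally dependent regressors, or the plain full-update algorithm above $\bar\mu$.
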